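# Exact weights for approximate Bayesian computation at the optimal simulation cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many simulations are needed to weight a parameter proposal in Approximate Bayesian Computation without bias and without sample degeneracy. The model is a black-box simulator. The data are $n$ independent observations, either discrete or measured through a known noise density. We determine the required number of simulations, up to universal constants, for every dataset and every simulator law. For discrete data with $k$ distinct values, a small relative error $\epsilon$ takes $X^2/\epsilon^2+\sqrt k/\epsilon$ pseudo-datasets of size $n$, where $X^2$ is Pearson's statistic. Rejection, by contrast, has a cost exponential in $k$ and in Sanov's exponent. The bound is attained by an algorithm that chooses its own simulation size and returns a strictly positive, exactly unbiased estimate of the likelihood. No sequential algorithm with the same accuracy guarantee, biased or not, improves on it by more than a constant factor on any instance. The key step expresses the second moment of the weights through a monomer–dimer partition function.

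**Keywords** ABC · Sample degeneracy · Method of types · Unbiased likelihood estimation · Instance optimality · Monomer–dimer model

## 1 Introduction

Approximate Bayesian Computation (ABC) replaces the evaluation of a likelihood by calls to a simulator. Each parameter proposal is weighted according to how closely its pseudo-data resemble the observations. If an exact match is required, the weights are unbiased, but nearly all of them vanish. This is an extreme form of *sample degeneracy*. The usual remedy, a positive tolerance, changes the target distribution.

Viscardi et al. (2021) proposed another remedy for i.i.d. discrete data. They simulate a pseudo-dataset whose size $m$ may differ from the size $n$ of the data, and use Sanov's theorem to turn its empirical distribution into an estimate of the probability of a match. The match itself need never occur. Their proposal raises three questions. Can such a weight be exact? How large must $m$ be to prevent degeneracy? Could a different use of the simulator be cheaper?

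We answer these questions for every likelihood that is a product of expectations of bounded nonnegative functions of the simulator's output. This class contains the discrete case and models for continuous data with known measurement noise. We show that the number of calls needed for relative error $\epsilon$ is of order

$$\frac{A}{\epsilon^2}+\frac{n+B+R}{\epsilon}.$$

Here $A$ and $R$ are the variance and the supremum norm of the influence function of the log-likelihood, and $B$ is the Hilbert–Schmidt norm of its Hessian. The constants do not depend on $n$, the sample space, the data or the model. The upper bound is achieved with strictly positive, unbiased weights. The lower bound holds at each instance separately, under a mild condition that is automatic in our two settings.

For discrete data the conclusion is simple. Sanov's exponent governs the probability of a match, but the cost of *computing* that probability is governed by Pearson's goodness-of-fit statistic.

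**Related work** Nonnegative unbiased likelihood estimates give exact posterior inference (Andrieu and Roberts 2009). The closest work to ours is Lee et al. (2019), on unbiased estimation of products of expectations. They discuss the permanent estimator (5) below and propose a cheap randomization of it. They show that $O(n)$ simulations, rather than the usual $O(n^2)$, suffice in favourable cases, notably on average over data drawn from the simulated model. A posterior sampler also visits parameters that did not generate the data. We give the cost at every parameter and dataset, an algorithm that adapts to it, and matching lower bounds. To our knowledge, these are new.

Among other approaches, Chang et al. (2025) use minimum variance unbiased estimates of Poisson likelihoods, van Opheusden et al. (2020) estimate the log-likelihood by inverse binomial sampling, and Prangle et al. (2018) apply rare-event methods to the simulator's internal variables. Gerber and Polyanskiy (2022) give minimax simulation costs for likelihood-free testing. For a single expectation, an instance-optimal algorithm is due to Dagum et al. (2000). Our Theorem 3 reduces to their rate, at fixed confidence, when $n=1$.

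We borrow the decomposition of U-statistics from Hoeffding (1948), the monomer–dimer recursion from Heilmann and Lieb (1972), and random-sign alternatives from the testing literature (Paninski 2008). Discarding the last draw of a stopped sample goes back to Haldane (1945), and also underlies the alive particle filter (Del Moral et al. 2015).

**Structure of the paper** Section 2 fixes the model and the measures of degeneracy. Section 3 determines the least cost of an effective sample. Section 4 presents the algorithm and the main theorem. Section 5 works out two examples, and Sect. 6 concludes. The proofs are in the Appendices.

## 2 Background on ABC

Logarithms are natural. The letters $C,c$ denote positive universal constants, which may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $(m)_d=m(m-1)\cdots(m-d+1)$.

A *call* to the simulator returns an independent draw $Y$ from an unknown law $P=P_\theta$ on a measurable space $\mathcal Y$. The data $x^n=(x_1,\dots,x_n)$ determine known, bounded, measurable functions $G_1,\dots,G_n:\mathcal Y\to[0,\infty)$, and the likelihood is

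$$L(P)\triangleq\prod_{i=1}^n\mu_i,\qquad \mu_i\triangleq\int G_i\,dP. \tag{1}$$

We assume throughout that $P\in\mathcal P\triangleq\{P:L(P)>0\}$. Two cases are of main interest.

- *Discrete data.* Here $\mathcal Y$ is a finite or countable alphabet with at least two symbols, and $G_i(y)=\mathbb 1\{y=x_i\}$. We write $n_r$ for the number of occurrences of $r$ in $x^n$, $T_{x^n}(r)=n_r/n$ for the *type* of the data, and $k$ for the number of distinct observed symbols.
- *Noisy measurements.* Here $G_i(y)=f(x_i|y)$, where $f$ is a known density, bounded in $y$ and tending to zero as $y\to\infty$ in $\mathbb R^d$.

### 2.1 Weighting rules and sample degeneracy

**Definition 1 (Exact rule)** A *rule* is a randomized algorithm that makes an adaptively chosen, almost surely finite number $N$ of calls and returns a number $W$. It is *exact* if $W\ge0$ and $E_P[W]=L(P)$ for every $P\in\mathcal P$. We put $\bar W=W/L(P)$ and $\nu=E_P[\bar W^2]$.

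Let $\pi$ be the prior density and $q$ an importance density. At each of $S$ iterations we draw $\theta\sim q$ and give it weight $\omega=W\pi(\theta)/q(\theta)$. If the rule is exact, the weighted sample targets the true posterior $\pi(\cdot|x^n)$.

Put $\bar\omega=\omega/E[\omega]$. The effective sample size (ESS) is $S/E[\bar\omega^2]$. The normalized perplexity (Cappé et al. 2008) has population value $\exp(-E[\bar\omega\log\bar\omega])$. Since $\bar\omega=\bar W\pi(\theta|x^n)/q(\theta)$,

$$E[\bar\omega^2]=\int\frac{\pi(\theta|x^n)^2}{q(\theta)}\,\nu_\theta\,d\theta, \tag{2}$$

$$E[\bar\omega\log\bar\omega]=D\big(\pi(\cdot|x^n)\,\|\,q\big)+\int\pi(\theta|x^n)\,E_\theta[\bar W\log\bar W]\,d\theta, \tag{3}$$

where $D$ is the Kullback–Leibler divergence. Thus $\nu$ and $E[\bar W\log\bar W]$ measure the degeneracy caused by simulation.

**Remark 1 (The Sanov weight)** For discrete data, $L(P)$ is proportional to $e^{-nD(T_{x^n}\|P)}$. At zero tolerance, Viscardi et al. (2021) use the weight $e^{-mD(T_{x^n}\|T_{Y^m})}$. For $P$ of full support on a finite alphabet, the estimates for type classes (Cover and Thomas 2006, Ch. 11) show that its expectation decays in $m$ at rate

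$$\min_Q\{D(Q\|P)+D(T_{x^n}\|Q)\}.$$

This is smaller than $D(T_{x^n}\|P)$ whenever $P\ne T_{x^n}$. Indeed, moving $Q$ from $P$ towards $T_{x^n}$ gains at first order and costs at second order. Plugging the simulated type into Sanov's formula therefore gives the wrong exponent on average.

## 3 The cost of an exact weight

### 3.1 Three measures of an instance

**Definition 2** Let $g_i=G_i/\mu_i$, $u_i=g_i-1$, $\phi=\sum_iu_i$ and $\Sigma_{ij}=E_P[u_iu_j]$. We set

$$A\triangleq E_P[\phi^2]=\sum_{i,j}\Sigma_{ij},\qquad B\triangleq\Big(\sum_{i,j}\Sigma_{ij}^2\Big)^{1/2},\qquad R\triangleq\sup_{y\in\mathcal Y}|\phi(y)|.$$

The function $\phi$ is the influence function of $\log L$, known in mixture models as the gradient function (Lindsay 1983). Its $n$ terms largely cancel when $P$ fits the data.

Our lower bounds need to exclude degenerate cases, such as constant $G_i$. We say that the instance is *informative* if

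$$\phi(y)\le-n/2\ \text{ for some } y\in\mathcal Y,\qquad\text{or}\qquad B\ge n/2. \tag{4}$$

**Proposition 1** *For discrete data and for noisy measurements, every instance is informative.*

### 3.2 Pseudo-datasets of a given size

Given $m\ge n$ calls, consider the U-statistic

$$U_m\triangleq\frac1{(m)_n}\sum_{j_1,\dots,j_n\le m\text{ distinct}}\ \prod_{i=1}^nG_i(Y_{j_i}). \tag{5}$$

It is a rescaled permanent and defines an exact rule. By the classical argument of Halmos (1946), it has the least variance among exact rules that make $m$ calls. For discrete data it is the explicit function of the simulated type given by

$$U_m=\frac1{(m)_n}\prod_r\big(m\,T_{Y^m}(r)\big)_{n_r}. \tag{6}$$

**Theorem 1 (The degeneracy exponent)** *Let $\nu_m=E_P[U_m^2]/L(P)^2$.*

*(a) If $m\ge50n$, then $\log\nu_m\le C\,(A/m+B^2/m^2)$.*

*(b) If $m\ge50(n+R)$, then, with a universal constant in the error term,*

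$$\log\nu_m=\Big(\frac Am+\frac{B^2}{2m^2}\Big)\Big(1+O\Big(\frac{n+R}m\Big)\Big).$$

Hence $m$ of order $n+A+B$ prevents degeneracy. One might hope to do better by stopping early, by randomizing the effort, or by tailoring the rule to $P$. The next result excludes all of these.

**Theorem 2 (The cost of an effective sample)** *For every informative instance,*

$$\inf\ E_P[N]\cdot\nu\ \asymp\ n+A+B,$$

*where the infimum is over all exact rules, including those designed for the given $P$. It is attained, up to a constant, by $U_m$ with $m=\lceil50(n+A+B)\rceil$.*

**Corollary 1** *Suppose that the instance is informative for every $\theta$. Over all importance densities, and all exact rules depending on $\theta$, the least number of calls per effective posterior sample satisfies*

$$\inf\ E[N]\cdot E[\bar\omega^2]\ \asymp\ \Big(\int\sqrt{n+A_\theta+B_\theta}\ \pi(\theta|x^n)\,d\theta\Big)^2.$$

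## 4 Exactly weighted approximate Bayesian computation

Two difficulties remain: the right $m$ depends on the unknown $P$, and $U_m$ can vanish. We choose $m$ by a pilot, and obtain positivity from a stopping rule.

**Definition 3 (Check at size $t$)** Fix $\eta\in(0,1]$ and draw three independent batches of $t$ calls. Let $\hat\mu_i$ be the mean of $G_i$ over the first batch. The check fails if some $\hat\mu_i$ is zero. Otherwise put $\hat g_i=G_i/\hat\mu_i$ and $\hat s=\sum_i\hat g_i$. From the other two batches, $(Y_l)$ and $(Y'_l)$, compute

$$\hat A=\frac1{2t}\sum_{l}\big(\hat s(Y_l)-\hat s(Y'_l)\big)^2,\qquad \hat F^2=\frac1{t^2}\sum_{l,l'}\Big(\sum_i\hat g_i(Y_l)\hat g_i(Y'_{l'})\Big)^2.$$

The check *passes* if $\hat A\le\eta^2t$, $\hat F\le\eta t$ and $\hat R\triangleq\sup_y\hat s(y)\le\eta t$.

For a sequence of calls, put $S_i(t)=\sum_{l\le t}G_i(Y_l)$ and define the *load*

$$\ell_t\triangleq\sup_{y}\sum_i\frac{G_i(y)}{S_i(t)},$$

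with $\ell_t=\infty$ if some $S_i(t)$ is zero. For discrete data, $\ell_t\le1/200$ says that every symbol has been simulated at least 200 times as often as it was observed.

---

**Algorithm 1** EW-ABC, with $\eta=c_0\epsilon$ for a small universal constant $c_0$

---

**for** $s=1,\dots,S$ **do**

1. Draw $\theta^{(s)}\sim q$. All calls below are made at $\theta^{(s)}$.
2. For $t=50n,100n,200n,\dots$, run 18 independent checks at size $t$. Stop when all 18 pass, and set $m=t$.
3. Make fresh calls up to the first time $\tau>m$ with $\ell_\tau\le1/200$. Discard the last call and set $M=\tau-1$.
4. Set $W=U_M$, using (6) for discrete data. Otherwise use the estimate of $U_M$ given in Appendix B.
5. Give $\theta^{(s)}$ the weight $W\pi(\theta^{(s)})/q(\theta^{(s)})$.

**end for**

---

Our main result states that this algorithm is optimal on every informative instance.

**Theorem 3 (Instance optimality)** *For $0<\epsilon\le1$, let*

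$$\Gamma_\epsilon(P)\triangleq\frac A{\epsilon^2}+\frac{n+B+R}{\epsilon}.$$

*(a) For every $P\in\mathcal P$, steps 2–4 return $W>0$ almost surely, with*

$$E_P[W]=L(P),\qquad E_P[\bar W\log\bar W]\le\epsilon^2,\qquad \Pr\nolimits_P(|\bar W-1|\le\epsilon)\ge3/4,$$

*and $E_P[N]\le C\,\Gamma_\epsilon(P)$.*

*(b) There is a universal $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and suppose that a rule, exact or not, satisfies $\Pr_Q(|W/L(Q)-1|\le\epsilon)\ge3/4$ for all $Q\in\mathcal P$. Then $E_P[N]\ge c\,\Gamma_\epsilon(P)$ at every informative instance.*

By (3), EW-ABC targets the true posterior, rejects no proposal, and retains at least a fraction $e^{-\epsilon^2}$ of the perplexity obtainable with the likelihood in hand. This holds for every prior and importance density.

**Corollary 2 (Discrete data)** *Let $X^2=\sum_{r:P(r)>0}(n_r-nP(r))^2/(nP(r))$ be Pearson's statistic. Then*

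$$n+A+B\asymp n\,(X^2+\sqrt k),\qquad \Gamma_\epsilon(P)\asymp n\Big(\frac{X^2}{\epsilon^2}+\frac{\sqrt k}{\epsilon}\Big).$$

**Remark 2 (On the role of the three terms)** The term $A$ is the first-order simulation variance. The term $B$ persists even when $A=0$, because small changes of $P$ in many directions can lower the likelihood while being hard to detect. The term $R$ is the price of not knowing $P$: the algorithm must exclude rare outputs that would raise the likelihood. It is therefore absent from Theorem 2. All alternatives in our lower bounds satisfy $Q\ge P/2$, so the bounds remain valid when only laws of full support are allowed.

## 5 Examples

### 5.1 Example 1: discrete data

By Stirling's formula and the inequality $j^je^{-j}/j!\le e^{-1}$ for $j\ge1$,

$$\Pr(T_{Y^n}=T_{x^n})\le\sqrt n\;e^{1-k-nD(T_{x^n}\|P)}.$$

Exact rejection needs at least the reciprocal of this number of pseudo-datasets per acceptance. Corollary 2 replaces it by the order $X^2+\sqrt k$.

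If the data are drawn from a law $P$ of full support on a finite alphabet, then $E[X^2]=|\mathcal Y|-1$. The average cost is thus of order $|\mathcal Y|$ pseudo-datasets, whatever $n$. The dependence on the dimension of the summary statistic is linear, and this cannot be improved. The anonymization model of Viscardi et al. (2021, Sect. 5.2) is covered by taking whole groups, which are i.i.d. in that model, as the observations.

A perfect fit is not free. If the $n$ observations are distinct and $P$ is uniform on them, then $X^2=0$, yet an effective sample costs order $n^{3/2}$ calls.

### 5.2 Example 2: continuous data with measurement noise

Let the data be i.i.d. from an arbitrary law, so that $u_1,\dots,u_n$ are i.i.d. elements of $L^2(P)$. Suppose that $J=E\|u_1\|^2$ is finite, and put $\bar u=E[u_1]$. Then $E[A]=nJ+n(n-1)\|\bar u\|^2$, $E[B]\le E[\operatorname{tr}\Sigma]=nJ$ and $\|\bar u\|^2\le J$. Hence

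$$E[n+A+B]\asymp n(1+J)+n^2\|\bar u\|^2 .$$

When the data come from the simulated model, $\bar u=0$. The linear cost found by Lee et al. (2019) is then optimal. Whenever $\bar u\ne0$, the average cost of an effective sample is quadratic in $n$, however the simulations are reused across observations.

## 6 Conclusions and future research

For likelihoods of the form (1), rejection and bias can be removed together, at a simulation cost that is optimal on each instance. For discrete data that cost is given by Pearson's statistic and the square root of the number of observed symbols.

The results have three limits. We have not optimized the constants or tested the algorithm numerically. With a prescribed $m$ we control the second moment of the weights, whereas for the self-tuned algorithm we control their entropy. Finally, the lower bounds treat each $P_\theta$ as a separate black box. They do not cover methods that exploit smoothness in $\theta$, or access to the simulator's random numbers (Deligiannidis et al. 2018). It would be interesting to find the corresponding costs in those settings and for hidden Markov models.

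## A Proofs

We write $\|\cdot\|_F$ for the Frobenius norm and $\mathbf 1$ for the vector of ones. Since $|u_i|\le g_i+1$, we have $E|u_i|\le2$ and $\sum_i|u_i|\le\phi+2n$. In particular, the absolute row sums of $\Sigma$ are at most $2(R+2n)$.

Put $\Sigma'=E[uu^\top\mathbb 1\{\phi\le n\}]$ and $\Sigma''=\Sigma-\Sigma'$. Both matrices are positive semidefinite. The sum $\sum_i|u_i|$ is at most $3n$ on $\{\phi\le n\}$ and at most $3\phi$ elsewhere, so

$$\max_i\sum_j|\Sigma'_{ij}|\le6n,\qquad\sum_{i,j}|\Sigma''_{ij}|\le9A. \tag{7}$$

Also, for any law $Q$,

$$\frac{L(Q)}{L(P)}=\prod_i\Big(1+\int u_i\,dQ\Big)\le\exp\int\phi\,dQ. \tag{8}$$

**Proof of Proposition 1** For noisy measurements, $\phi(y)\to-n$ as $y\to\infty$. For discrete data, $\phi(r)=n_r/P(r)-n$ at observed symbols and $\phi(r)=-n$ at the others. If the first condition in (4) fails, all symbols are observed and $n_r>nP(r)/2$. Then

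$$B^2=\sum_{r,r'}n_rn_{r'}\Big(\frac{\mathbb 1\{r=r'\}}{P(r)}-1\Big)^2\ge\frac{n^2}4(k-1)\ge\frac{n^2}4.\qquad\square$$

### A.1 The second moment

Let $w$ be a symmetric $n\times n$ matrix. Consider the complete bipartite graph on $2n$ vertices with edge weights $\tilde w=\begin{pmatrix}0&w\\w&0\end{pmatrix}$. For a vertex set $V$, let $Z_V$ be the sum, over all matchings inside $V$, of the product of their edge weights. The empty matching contributes 1. We write $Z(w)$ when $V$ contains all vertices. The weights may be negative, and we need to retain the resulting cancellation.

**Lemma A.1** *Let $w$ be positive semidefinite, with absolute row sums at most $\beta\le1/8$. Put $a=\mathbf 1^\top w\mathbf 1$ and $b=\|w\|_F^2$. Then all $Z_V$ are positive, $|Z_{V-i}/Z_V-1|\le2\beta$ for $i\in V$, and*

$$|\log Z(w)-a-b/2|\le C\beta(a+b).$$

**Proof** Put $\zeta_i^V=Z_{V-i}/Z_V$. Separating the matchings according to the partner of $i$ gives

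$$Z_V/Z_{V-i}=1+\sigma_i^V,\qquad\sigma_i^V\triangleq\sum_{j\in V-i}\tilde w_{ij}\zeta_j^{V-i}.$$

By induction on $|V|$, we get $|\sigma_i^V|\le5\beta/4$, $Z_V>0$ and $|\zeta_i^V-1|\le2\beta$. In particular $\zeta_i^V\le5/4$.

For distinct $i,j\in V$, put $D^V_{ij}=\zeta_j^{V-i}-\zeta_j^V$. The recursion gives

$$D^V_{ij}=\zeta_j^{V-i}\zeta_j^V\Big(\tilde w_{ij}\zeta_i^{V-j}-\sum_{l\in V-i-j}D^{V-j}_{il}\tilde w_{lj}\Big). \tag{9}$$

Let $|\tilde w|$ be the entrywise absolute value of $\tilde w$. Its operator norm is at most $\beta$. The matrix $\Delta=\sum_{d\ge1}(2|\tilde w|)^d$ satisfies $\Delta=2|\tilde w|+2\Delta|\tilde w|$ and $\|\Delta\|_F\le3\|\tilde w\|_F$. Since $(5/4)^3<2$, induction in (9) yields $|D^V_{ij}|\le\Delta_{ij}$.

Now let $V$ contain all vertices, drop the superscript, and set $D_{ii}=0$. A second use of (9) gives $|D_{ij}-\tilde w_{ij}|\le8\beta|\tilde w_{ij}|+2(\Delta|\tilde w|)_{ij}$. Hence $\|D-\tilde w\|_F\le14\beta\|\tilde w\|_F$, where $\|\tilde w\|_F^2=2b$.

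Write

$$\sigma=r+\tilde w(\zeta-\mathbf 1)+e,\qquad r=\tilde w\mathbf 1,\qquad e_i=\sum_j\tilde w_{ij}D_{ij}.$$

We have $\sum_ir_i=2a$. Since $0\preceq w\preceq\beta I$, we also have $\|r\|^2=2\,\mathbf 1^\top w^2\mathbf 1\le2\beta a$. The Cauchy–Schwarz inequality gives

$$\Big|\sum_ie_i-2b\Big|\le28\beta b,\qquad\|e\|^2\le\beta^2\|\Delta\|_F^2\le18\beta^2b.$$

As $\zeta_i-1=-\zeta_i\sigma_i$, it follows that $\|\sigma\|\le\|r\|+\|e\|+\frac54\beta\|\sigma\|$. Thus $\|\sigma\|^2$ and $\|\zeta-\mathbf 1\|^2$ are at most $C\beta(a+b)$. Using $1-\zeta_i=\sigma_i-\zeta_i\sigma_i^2$, we obtain

$$\sum_i(1-\zeta_i)=2a+\langle r,\zeta-\mathbf 1\rangle+\sum_ie_i-\sum_i\zeta_i\sigma_i^2=2(a+b)+O\big(\beta(a+b)\big).$$

A matching with $d$ edges covers $2d$ vertices, so the left side is twice the derivative of $\log Z(\lambda w)$ at $\lambda=1$. Applying this to $\lambda w$, for $0<\lambda\le1$, gives

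$$\frac{d}{d\lambda}\log Z(\lambda w)=a+\lambda b+O\big(\beta(a+b)\big).$$

Integration over $[0,1]$ completes the proof. $\square$

**Proof of Theorem 1** Expanding $g_i=1+u_i$ in (5),

$$\frac{U_m}{L}=\sum_{I\subseteq\{1,\dots,n\}}\frac1{(m)_{|I|}}\sum_{(j_i)_{i\in I}\text{ distinct}}\ \prod_{i\in I}u_i(Y_{j_i}).$$

Two of these products are orthogonal unless they use the same set of calls. Therefore

$$\nu_m=\sum_{d=0}^n\frac{z_d}{(m)_d},\qquad z_d=\sum_{|I|=|J|=d}\operatorname{per}\Sigma_{I,J}.$$

Each $z_d/(m)_d$ is the second moment of the part with $|I|=d$, so $z_d\ge0$. Since $\sum_dz_dt^{-d}=Z(\Sigma/t)$ and $(m-n)^d\le(m)_d\le m^d$,

$$Z(\Sigma/m)\le\nu_m\le Z\big(\Sigma/(m-n)\big).$$

Part (b) follows from Lemma A.1 with $\beta=2(R+2n)/(m-n)\le1/8$.

For (a), put $t=m-n\ge49n$. By (7), Lemma A.1 applies to $\Sigma'/t$. Expand $Z((\Sigma'+\Sigma'')/t)$ according to the edges that take their weight from $\Sigma''$. Deleting the endpoints of such an edge multiplies the partition function of $\Sigma'/t$ by at most $(5/4)^2$. Hence

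$$Z(\Sigma/t)\le Z(\Sigma'/t)\prod_{i,j}\Big(1+\frac{25}{16}\frac{|\Sigma''_{ij}|}t\Big)\le Z(\Sigma'/t)\,e^{15A/t}.$$

Finally, $0\preceq\Sigma'\preceq\Sigma$ implies $\mathbf 1^\top\Sigma'\mathbf 1\le A$ and $\|\Sigma'\|_F\le B$. Lemma A.1 now gives (a). $\square$

### A.2 Lower bounds

Fix $P$ and $0<\gamma\le10^{-5}$. Consider a sequential test that, under $P$, accepts with probability at least $0.99$ and makes $\bar N<\infty$ calls on average. We say that it *detects decreases* if it accepts with probability at most $0.01$ under every $Q\in\mathcal P$ with $L(Q)\le e^{-\gamma}L(P)$. It *detects increases* if the same holds whenever $L(Q)\ge e^\gamma L(P)$.

**Lemma A.2** *Let the instance be informative.*

*(a) If the test detects decreases, and $B<n/2$ or $A\le B/18$, then $\bar N\ge c(n+B)/\gamma$.*

*(b) If it detects decreases and $A\ge2\gamma R$, then $\bar N\ge cA/\gamma^2$.*

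*(c) If it detects increases and $R>n$, then $\bar N\ge cR/\gamma$.*

**Proof** Put $m=\lfloor100\bar N\rfloor$. Under $P$, the test accepts within $m$ calls with probability at least $0.98$. Let $Q$ be a possibly random law that, with probability at least $1/24$, is among those the test must detect. Under the mixture, acceptance has probability at most $1-0.99/24$. Hence

$$\mathrm{TV}\big(P^{\otimes m},E[Q^{\otimes m}]\big)\ge0.02. \tag{10}$$

In particular, $\chi^2\triangleq\chi^2(E[Q^{\otimes m}]\,\|\,P^{\otimes m})\ge c$.

(a) Suppose first that $B<n/2$. Choose $y$ with $\phi(y)\le-n/2$, and put $Q=(1-\lambda)P+\lambda\delta_y$ with $\lambda=2\gamma/n$. By (8), $L(Q)\le e^{-\gamma}L(P)$. The distance in (10) is at most $m\lambda$, so $m\ge cn/\gamma$, as required.

Suppose next that $B\ge n/2$ and $A\le B/18$. By (7), $B'\triangleq\|\Sigma'\|_F\ge B-9A\ge B/2\ge n/4$. Let $v_i$ be the function $u_i\mathbb 1\{\phi\le n\}$ minus its mean, so that $\sum_i|v_i|\le6n$. Put $\lambda=\sqrt{6\gamma}/B'\le1/(12n)$. For independent uniform signs $\xi_i$, define

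$$dQ_\xi=\Big(1+\lambda\sum_i\xi_iv_i\Big)dP.$$

This density is at least $1/2$. Moreover $\int u_i\,dQ_\xi=\lambda(\Sigma'\xi)_i$, which lies in $[-1/2,1/2]$ by (7). On that interval $\log(1+z)\le z-z^2/3$, so

$$\log\frac{L(Q_\xi)}{L(P)}\le\lambda\mathbf 1^\top\Sigma'\xi-\frac{\lambda^2}3\|\Sigma'\xi\|^2.$$

The variable $\|\Sigma'\xi\|^2$ has mean $B'^2$ and second moment at most $3B'^4$. By the Paley–Zygmund inequality, it is at least $B'^2/2$ with probability at least $1/12$. It is even in $\xi$, while the linear term is odd. Thus $L(Q_\xi)\le e^{-\gamma}L(P)$ with probability at least $1/24$.

The covariance matrix $\Omega$ of $v$ satisfies $0\preceq\Omega\preceq\Sigma'$, so $\|\Omega\|_F\le B'$. Let $\xi'$ be an independent copy of $\xi$. If $m\lambda^2B'<1$, then

$$1+\chi^2=E(1+\lambda^2\xi^\top\Omega\xi')^m\le E\,e^{m\lambda^2\xi^\top\Omega\xi'}\le\det(I-m^2\lambda^4\Omega^2)^{-1/2}\le(1-m^2\lambda^4B'^2)^{-1/2}.$$

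The determinant bound follows by replacing $\xi'$, and then $\xi$, by standard Gaussian vectors, using $\cosh z\le e^{z^2/2}$. In all cases, therefore, $m\lambda^2B'\ge c$. This gives $m\ge cB'/\gamma\ge c(n+B)/\gamma$.

(b) Assume $A>0$, and take $dQ=(1-\gamma\phi/A)\,dP\ge dP/2$. By (8), $L(Q)\le e^{-\gamma}L(P)$. Here $1+\chi^2=(1+\gamma^2/A)^m$, so $m\ge cA/\gamma^2$.

(c) Since $\phi\ge-n$, there is a $y$ with $\phi(y)\ge\max(n,R/2)$. Put $s=n+\phi(y)$, $\lambda=8\gamma/s$ and $Q=(1-\lambda)P+\lambda\delta_y$. Then

$$\frac{L(Q)}{L(P)}=\prod_i\big(1-\lambda+\lambda g_i(y)\big)\ge(1-\lambda)^n(1+\lambda s)\ge(1-4\gamma)(1+8\gamma)\ge e^\gamma.$$

Now (10) gives $m\lambda\ge0.02$, so $m\ge cR/\gamma$. $\square$

When the condition on $A$ and $B$ in part (a) fails, we have

$$n+B\le3B<54A. \tag{11}$$

**Proof of Theorem 2** The upper bound follows from Theorem 1(a). For the lower bound, take an exact rule with $E_P[N]$ and $\nu$ finite.

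We first prove a sequential Cramér–Rao bound in the spirit of Wolfowitz (1947). Nonnegativity of $W$ replaces the usual regularity conditions. For small $\lambda>0$, put $dP_\lambda=(1-\lambda\phi)\,dP$ and $\Lambda=\prod_{l\le N}(1-\lambda\phi(Y_l))$. Then $E_P[\Lambda]=1$, and Wald's identity gives

$$E_P(1-\sqrt\Lambda)^2=2E_P(1-\sqrt\Lambda)\le-E_P\log\Lambda=E_P[N]\,D(P\|P_\lambda).$$

By exactness and (8), $E_P[\bar W\Lambda]\le e^{-\lambda A}$. Since $\bar W\ge0$ and $1-\Lambda\le2(1-\sqrt\Lambda)$,

$$1-e^{-\lambda A}\le2E_P\big[\bar W(1-\sqrt\Lambda)\big]\le2\sqrt{\nu\,E_P[N]\,D(P\|P_\lambda)}.$$

We have $D(P\|P_\lambda)=\lambda^2A/2+O(\lambda^3)$ as $\lambda\to0$. It follows that $\nu E_P[N]\ge A/2$. This proves the claim when (11) holds.

Otherwise, put $\gamma=10^{-5}$ and $J=6/\gamma$. Let $W^*$ be the product of $J$ independent averages, each of $\lceil500J\nu\rceil$ runs of the rule. Accept if $W^*\ge L(P)^J/2$.

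Under $P$, the relative variance of $W^*$ is at most $e^{1/500}-1$. By Chebyshev's inequality, the test accepts with probability at least $0.99$. Under any $Q\in\mathcal P$, the variable $W^*$ is nonnegative with mean $L(Q)^J$. If $L(Q)\le e^{-\gamma}L(P)$, Markov's inequality bounds the acceptance probability by $2e^{-6}<0.01$. The test has $\bar N\le C\nu E_P[N]$, so Lemma A.2(a) gives $\nu E_P[N]\ge c(n+B)$. $\square$

**Proof of Corollary 1** By (2) and the Cauchy–Schwarz inequality,

$$E[N]\,E[\bar\omega^2]\ge\Big(\int\sqrt{E_\theta[N]\,\nu_\theta}\ \pi(\theta|x^n)\,d\theta\Big)^2.$$

Theorem 2 gives the lower bound. For the upper bound, use the rule of that theorem with $q(\theta)\propto\pi(\theta|x^n)/\sqrt{n+A_\theta+B_\theta}$. $\square$

**Proof of Theorem 3(b)** Take $\epsilon_0=10^{-6}$ and $\gamma=3\epsilon$. Compute the median of a sufficiently large constant number of runs, and accept if it lies between $(1-\epsilon)L(P)$ and $(1+\epsilon)L(P)$. Since $(1+\epsilon)/(1-\epsilon)<e^\gamma$, this test detects both increases and decreases. It has $\bar N\le CE_P[N]$.

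First, $\bar N\ge cR/\gamma$. If $R>n$, this is Lemma A.2(c). If $R\le n$, it follows from Lemma A.2(a) unless (11) holds. In that remaining case $A\ge R/54\ge2\gamma R$, and it follows from Lemma A.2(b).

Next, $\bar N\ge cA/\gamma^2$, either by Lemma A.2(b) or because $A/\gamma^2<2R/\gamma$. Finally, $\bar N\ge c(n+B)/\gamma$, either by Lemma A.2(a) or by (11). $\square$

### A.3 Analysis of the algorithm

Put $H=n+B+R$ and $K=\Sigma+\mathbf 1\mathbf 1^\top$, so that $K_{ij}=E[g_ig_j]\ge0$. Let $F=\|K\|_F$ and $R_+=\sup_y\sum_ig_i(y)$. We have $F^2=B^2+2A+n^2$ and $\max(n,R)\le R_+\le n+R$. Hence

$$F\le n+B\le H,\qquad R_+\le H,\qquad H\le F+2R_+. \tag{12}$$

For a batch of $t$ calls, let $\delta_i$ be the sample mean of $u_i$, and let $I=\{i:\delta_i<-1/2\}$. Chernoff's bound, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives $\Pr(i\in I)\le e^{-t/(8K_{ii})}\le64K_{ii}^2/t^2$. Therefore

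$$E|I|\le64H^2/t^2. \tag{13}$$

**Lemma A.3** *Put $a=A/(\eta^2t)$, $h=H/(\eta t)$ and $v_t=a+h^2$. The probability $p$ that a check at size $t$ passes satisfies $1-p\le Cv_t$ and $p^9\le C/v_t$.*

**Proof** *Step 1: conditioning on the first batch.* Let $p_0$ be the conditional probability of passing. When all $\hat\mu_i$ are positive, put $b_i=1/(1+\delta_i)$, so that $\hat g_i=b_ig_i$, and let $\bar K_{ij}=b_ib_jK_{ij}$. The conditional means of $\hat A$ and $\hat F^2$ are $\bar A=b^\top\Sigma b$ and $\bar F^2=\|\bar K\|_F^2$. We claim that, whenever $p_0>0$,

$$p_0\bar A\le2\eta^2t,\qquad p_0\bar F\le5\eta t. \tag{14}$$

In this case $\hat R\le\eta t$. The statistic $\hat A$ averages $t$ independent terms in $[0,\hat R^2/2]$, so its variance is at most $\eta^2t\bar A/2$. Chebyshev's inequality gives the first bound if $\bar A\ge2\eta^2t$. Otherwise that bound is trivial.

The kernel $\langle\hat g(y),\hat g(y')\rangle^2$ of $\hat F^2$ is at most $\hat R^4$. Its mean over $y'$ is $\hat g(y)^\top\bar K\hat g(y)\le\bar F\hat R^2$. With $z=\eta t/\bar F$, we get

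$$\operatorname{var}(\hat F^2)\le\frac{2\bar F^3\hat R^2}t+\frac{\bar F^2\hat R^4}{t^2}\le(2z+z^2)\bar F^4.$$

If $z\le1/2$, Chebyshev's inequality gives $p_0\le5z$. Otherwise this is again trivial.

*Step 2: the effect of large $H$.* For a fixed probability vector $\alpha$, the variable $\Xi=\sum_i\alpha_i(1+\delta_i)$ is nonnegative with mean 1. Take first $\alpha_i\propto g_i(y)$. Jensen's inequality gives $\hat R\ge\sum_ig_i(y)/\Xi$. Applying Markov's inequality and optimizing over $y$ gives $p\le\eta t/R_+$.

Take next $\alpha_i=\sum_jK_{ij}^2/F^2$. Two uses of the arithmetic–geometric mean inequality give $\bar F^2/F^2\ge\prod_ib_i^{4\alpha_i}\ge\Xi^{-4}$. By (14), $p_0\le\sqrt{p_0}\le\Xi\sqrt{5\eta t/F}$, so $p^2\le5\eta t/F$. Together with (12), these bounds yield

$$p^2h\le7. \tag{15}$$

*Step 3: comparing $\bar A$ with $A$.* We have $b_i-1=-\delta_i+b_i\delta_i^2$. The last term is nonnegative. It is at most $2\delta_i^2$ for $i\notin I$, and at most $b_i$ for $i\in I$. Also $\sum_{i,j\in I}\bar K_{ij}\le|I|\bar F$. Since $\Sigma\preceq K$ and $K$ has nonnegative entries, the triangle inequality for the seminorm defined by $\Sigma$ gives

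$$\big|\sqrt{\bar A}-\sqrt A\big|\le\sqrt{2\Psi}+\sqrt{|I|\bar F},\qquad\Psi\triangleq\delta^\top\Sigma\delta+4\sum_{i,j}K_{ij}\delta_i^2\delta_j^2. \tag{16}$$

Now $E[\delta^\top\Sigma\delta]=B^2/t$. Using $|u_i|\le H$ and $|u_i|\le g_i+1$,

$$E[\delta_i^2\delta_j^2]\le\frac{3\Sigma_{ii}\Sigma_{jj}}{t^2}+\frac{E[u_i^2u_j^2]}{t^3}\le\frac{3\Sigma_{ii}\Sigma_{jj}}{t^2}+\frac{H^2(K_{ij}+3)}{t^3}.$$

Moreover, $\sum K_{ij}\Sigma_{ii}\Sigma_{jj}\le FB^2\le H^3$ and $\sum K_{ij}(K_{ij}+3)\le F^2+3nF\le4H^2$. Hence

$$E[\Psi]\le C\eta^2t\,(h^2+h^4). \tag{17}$$

*Step 4: conclusion.* By (16), $A\le3(\bar A+2\Psi+|I|\bar F)$. Multiply by $p_0$, take expectations, and use (13), (14) and (17). This gives $pa\le C(1+h^4)$. With (15), we obtain $p^9(a+h^2)\le C$.

For the other bound we may assume $v_t\le1/4$, so that $h\le1/2$. By (13), $I$ is empty except with probability at most $64h^2$. When $I$ is empty, all $b_i\le2$. Thus $\hat R\le2H\le\eta t$ and $\bar F\le4H$, while (16) gives $\bar A\le2A+4\Psi$. Markov's inequality for $\hat A$ and $\hat F^2$, with (17), yields $1-p\le Cv_t$. $\square$

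**Lemma A.4** *For fixed $m$, step 3 of Algorithm 1 satisfies $\ell_M\le1/100$, $E[\tau]\le m+CH$, $E[U_M]=L$ and $E[U_M^2]\le\nu_mL^2$.*

**Proof** Since $G_i(Y_\tau)\le S_i(\tau)/200$, discarding the last call multiplies the load by at most $200/199$. So $\ell_M\le1/100$.

If $I$ is empty for the first $t$ calls, then $\ell_t\le2H/t$. By (13), $\Pr(\tau>t)\le64H^2/t^2$ for $t>\max(m,400H)$. Summing gives the bound on $E[\tau]$.

The load $\ell_t$ is nonincreasing in $t$ and symmetric in $Y_1,\dots,Y_t$. The event $\{M=t\}$ equals $\{\ell_t>1/200\ge\ell_{t+1}\}$ for $t>m$, and $\{\ell_{m+1}\le1/200\}$ for $t=m$. It is therefore invariant under permutations of the first $t$ calls. Since $U_t$ is the average of $U_m$ over those permutations,

$$E[U_t;M=t]=E[U_m;M=t],\qquad E[U_t^2;M=t]\le E[U_m^2;M=t].$$

Sum over $t$. $\square$

**Proof of Theorem 3(a)** By Lemma A.3, the pilot stops at size $t$ with probability at most $\min(1,C/v_t^2)$. Since $v_{2t}\le v_t/2$, summing over the sizes tried gives

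$$E\Big[\frac Am+\frac{B^2}{m^2}\Big]\le\eta^2\sum_t\min(v_t,C/v_t)\le C\eta^2.$$

The same lemma shows that, for $t\ge C\Gamma_\eta(P)$, all 18 checks pass with probability at least $3/4$. Each round costs $54t$ calls, and the sizes double. Hence the pilot terminates, and both its expected cost and $E[m]$ are at most $C\Gamma_\eta(P)$. Lemma A.4 then gives $E[N]\le C\Gamma_\eta(P)$.

By Lemmas A.4 and B.1, $W>0$, $E[\bar W|m]=1$ and $E[\bar W^2|m]\le e^{\eta^2}\nu_m$. Jensen's inequality and Theorem 1(a) give

$$E[\bar W\log\bar W]\le E\log E[\bar W^2|m]\le C\eta^2.$$

Choose $c_0$ so that this is at most $\epsilon^2/32$. Pinsker's inequality gives $E|\bar W-1|\le\epsilon/4$, and Markov's inequality completes the proof. $\square$

**Proof of Corollary 2** For observed symbols put $w_r=T_{x^n}(r)/P(r)$. Direct computation gives $A=nX^2$, $F=n\|w\|$ and $R_+=n\max_rw_r\le F$. By (12), both $n+B$ and $H$ are of order $n\|w\|$.

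An observed symbol contributes $n_r(w_r-1)^2/w_r$ to $X^2$. This is at least $w_r/4$ if $w_r\ge2$, and at least $1/2$ if $w_r\le1/2$. Therefore

$$\|w\|\le2\sqrt k+4X^2,\qquad\sqrt k\le2\|w\|+2X^2.$$

Both claims follow, since $\epsilon\le1$. $\square$

## B Evaluation of the permanent

Permanents are hard to compute in general, but the small load makes $U_M$ easy to estimate without further calls to the simulator. We use a subcritical recursion, in the spirit of Anand and Jerrum (2022), and the following theorem of Huber (2016). Given $\kappa>1$ and $\delta\in(0,1)$, flips of a coin with unknown bias $p\le(1-\delta)/\kappa$ suffice to simulate a coin of bias $\kappa p$, with at most $9.5\kappa/\delta$ flips on average.

**Lemma B.1** *If $\ell_M\le1/100$, then $U_M>0$. Given the values $G_i(Y_l)$, one can generate $W>0$ with mean $U_M$ and second moment at most $e^{\eta^2}U_M^2$, using $O(n^2M/\eta^2)$ expected arithmetic operations and random draws.*

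**Proof** Put $a_{il}=G_i(Y_l)/S_i(M)$. The rows of this matrix sum to 1, and its columns sum to at most $1/100$. Let each row $i$ in a set $I$ choose a column independently with probabilities $a_{il}$. Let $\rho(I)$ be the probability that the choices are distinct. Then

$$U_M=\rho(\{1,\dots,n\})\,\prod_iS_i(M)\big/(M)_n.$$

Let $h(l,I)$ be the probability that column $l$ is unused, given that the choices are distinct. For $i\in I$, put $f(i,I)=\rho(I)/\rho(I-i)$. We have

$$f(i,I)=\sum_la_{il}\,h(l,I-i),\qquad1-h(l,I)=\sum_{i\in I}2a_{il}\,h(l,I-i)\,\frac1{2f(i,I)}. \tag{18}$$

Starting from $h(l,\emptyset)=1$, induction gives $\rho(I)>0$ and $f,h\ge3/4$. In particular $U_M>0$.

The identities (18) give coins of these biases recursively.

- For $f(i,I)$, draw $l$ with probabilities $a_{il}$ and flip an $h(l,I-i)$-coin.
- For $1/(2f)=\sum_{d\ge0}2^{-d-1}(2(1-f))^d$, draw $d$ with probability $2^{-d-1}$ and multiply $d$ coins of bias $2(1-f)\le1/2$. As $E[d]=1$, Huber's theorem bounds the expected number of $f$-coins by 38.
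- For $1-h(l,I)$, select $i\in I$ with probability $2a_{il}$, and multiply independent coins of biases $h(l,I-i)$ and $1/(2f(i,I))$. Return 0 if no row is selected.

An $h$-coin thus calls on average at most $(2/100)(1+38)=0.78$ further $h$-coins directly, each on a smaller row set. By induction, its expected total number of recursive calls is less than 5. Each call takes $O(M)$ operations.

Finally, $\rho(\{1,\dots,n\})=\prod_if(i,\{1,\dots,i\})$. Put $r=2+\lceil n/\eta^2\rceil$. For each factor $f$, independently, count the flips $T$ needed to obtain $r$ heads, and estimate $f$ by $(r-1)/(T-1)>0$. The negative binomial law gives

$$E\Big[\frac{r-1}{T-1}\Big]=f,\qquad E\Big[\frac{(r-1)(r-2)}{(T-1)(T-2)}\Big]=f^2.$$

Each estimate is therefore unbiased, with relative second moment at most $1+1/(r-2)$. Their product has relative second moment at most $e^{\eta^2}$ and takes $O(n^2/\eta^2)$ flips on average. $\square$

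The remaining work in Algorithm 1 consists of $O(n^2)$ operations per call, evaluations of the $G_i$, and maximizations of nonnegative linear combinations of the $G_i$. For discrete data, each maximization is over the $k$ observed symbols.
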